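# The Number of Hyperplanes Needed for Belief-dependent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\rho$POMDP with a convex reward can be solved by replacing the reward with a maximum of $m$ tangent hyperplanes. For an $\alpha$-Hölder reward on $N=d+1$ states, the theorem of Araya-López, Buffet, Thomas and Charpillet guarantees an error of order $m^{-\alpha/d}$ at best. We (1) lower this to $C\alpha^{-2}m^{-2/d}$, where the exponent is optimal and $C$ does not depend on $N$, and (2) remove the Hölder assumption. For $N\ge4$ and every modulus of continuity, we determine the worst-case number of hyperplanes needed for a given accuracy, up to constants depending only on $N$. The same formula governs the value function.

## 1 Introduction

An agent that monitors or explores its environment is often judged by how much it knows. Araya-López et al. [1] modeled such tasks as $\rho$POMDPs, which are Partially Observable Markov Decision Processes whose reward $\rho$ depends on the belief state. When $\rho$ is convex, it can be replaced by a piecewise linear and convex (PWLC) function, to which standard algorithms apply. Their cost then depends on the number of hyperplanes in this function.

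If $\rho$ is Lipschitz and the belief simplex has dimension $d$, classical results show that $O(\varepsilon^{-d/2})$ hyperplanes give accuracy $\varepsilon$ [4, 5, 6]. However, information measures such as the negative entropy or $-\sum_s\sqrt{b(s)}$ have infinite slopes on the boundary of the simplex. The main theorem of [1] covers these $\alpha$-Hölder rewards, but asks for order $\varepsilon^{-d/\alpha}$ hyperplanes. Applying the Lipschitz results away from the boundary only brings this down to $\varepsilon^{-d/(2\alpha)}$. We show that the true exponent is $d/2$ for every $\alpha$, and we find exactly how irregular a reward may be before this rate is lost.

Section 2 recalls the model and the known bound. Section 3 shows that the value function inherits the modulus of continuity of the reward, and treats Hölder rewards (Theorem 3.4). Section 4 treats all continuous convex rewards (Theorem 4.3) and draws the consequences for exact and approximate updates. The longer proofs are in the Appendix.

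## 2 POMDPs with Belief-dependent Rewards

### 2.1 $\rho$POMDP Description

There are $N=d+1\ge2$ states, finitely many actions and observations, a transition function $T$, an observation function $O$ and a discount factor $\gamma\in[0,1)$. Beliefs range over the simplex $\Delta\subset\mathbb R^N$, and the reward $\rho(b,a)$ is convex in $b$.

For $z\in\mathbb R_+^N$, let $|z|=\sum_iz_i$. A function $f$ on $\Delta$ extends to $\tilde f(z)=|z|f(z/|z|)$, with $\tilde f(0)=0$. If $f$ is convex, then $\tilde f$ is convex and subadditive. Put $(M^{a,o}z)(s')=O(s',a,o)\sum_sT(s,a,s')z(s)$, so that $\sum_o|M^{a,o}z|=|z|$. Starting from $V_0=0$, the Bellman update $V_n=\mathcal HV_{n-1}$ reads

$$\tilde V_n(z)=\max_a\Big[\tilde\rho(z,a)+\gamma\sum_o\tilde V_{n-1}(M^{a,o}z)\Big].\tag{1}$$

Each $V_n$ is convex [1, Theorem 3.1], and so is the limit $V_\infty$. We write $H_n=\sum_{t<n}\gamma^t$.

### 2.2 Solving $\rho$POMDPs with PWLC Approximations

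A *tangent* to a convex function $f$ is an affine minorant that touches $f$ at an interior point. No differentiability is assumed. We measure the size of approximations in two ways:

- $m^+(f,\varepsilon)$ is the least number of tangents whose maximum is at least $f-\varepsilon$ on $\Delta$;
- $m^-(f,\varepsilon)$ is the least number of arbitrary affine functions whose maximum is within $\varepsilon$ of $f$ on $\Delta$.

Clearly $m^-\le m^+$. Our upper bounds concern $m^+$ and our lower bounds concern $m^-$.

For an $\alpha$-Hölder reward, Theorem 4.3 of [1] bounds the error of the tangents at a set $B$ by $C\delta_B^\alpha$, where $\delta_B$ is the covering radius of $B$. Exact updates [2] or point-based updates [3] are then run on the approximation. Since $\delta_B$ is at least of order $|B|^{-1/d}$, this guarantee is never better than order $|B|^{-\alpha/d}$. How to choose $B$ is left open in [1].

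## 3 Rewards with a Modulus of Continuity

### 3.1 Introducing the Reward Classes

A *modulus* is a continuous, concave, nondecreasing function $\mu$ on $[0,1]$ with $\mu(0)=0<\mu(1)$. Let $\mathcal C_\mu$ be the set of convex functions $f$ on $\Delta$ such that

$$|f(b)-f(b')|\le\mu\big(\tfrac12\|b-b'\|_1\big).$$

Every continuous convex function belongs to such a class. The Hölder case is $\mu(t)=Kt^\alpha$.

For a $\rho$POMDP, we assume that each $\rho(\cdot,a)$ lies in $\mathcal C_\mu$ and has values in $[-\mu(1),0]$. If $\rho$ does not depend on the action, subtracting its maximum gives the second condition. Otherwise one may also have to add $Rt$ to $\mu(t)$, where $R=\max\rho-\min\rho$.

### 3.2 Continuity Property

Bayes' rule can move two close beliefs far apart. We therefore express continuity through unnormalized beliefs, in a form that Eq. 1 preserves.

**Lemma 3.1.** *If $f\in\mathcal C_\mu$ has values in $[-\mu(1),0]$, then for all $z,h\in\mathbb R_+^N$,*

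$$0\le\tilde f(z)-\tilde f(z+h)\le2\,|z+h|\;\mu\!\left(\frac{|h|}{|z+h|}\right),\tag{2}$$

*where the right side is $0$ if $z+h=0$. [Proof in Appendix A.1]*

**Theorem 3.2.** *For $1\le n\le\infty$, the value function $V_n$ belongs to $\mathcal C_{2H_n\mu}$. [Proof in Appendix A.1]*

Every approximation result for rewards thus applies to value functions too, whatever the numbers of actions and observations.

### 3.3 Hölder Reward Functions

For Hölder rewards, the base points can be chosen by a rule similar to Cheng's linear support algorithm [7].

> $\mathrm{Refine}(g,\eta)$. Start with no tangent, so that their maximum $\omega$ is $-\infty$. While some belief $b$ with $\min_ib_i\ge\eta^{1/\alpha}/N$ has $g(b)-\omega(b)>\eta$, add a tangent to $g$ at any such $b$. Return $\omega$.

The next lemma allows $g$ to be only close to a Hölder function, which will be useful in Sec. 4.3.

**Lemma 3.3.** *Let $\alpha\in(0,1]$ and let $f\in\mathcal C_{t^\alpha}$ have values in $[-1,0]$. Let $0<\eta\le1/2$ and $0\le\sigma\le\sqrt\eta$, and let $g$ be convex with $f-\sigma\le g\le f$. Then $\mathrm{Refine}(g,\eta)$ adds at most $(C/(\alpha^2\eta))^{d/2}$ tangents, where $C$ is an absolute constant. On all of $\Delta$, its output satisfies*

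$$0\le f-\omega\le\frac{3\eta+\sigma}{1-\eta}.$$

*[Proof in Appendix A.2]*

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following holds for all $N\ge2$, $\alpha\in(0,1]$ and $0<\varepsilon\le K$. Every $\rho\in\mathcal C_{Kt^\alpha}$ satisfies*

$$m^+(\rho,\varepsilon)\le\left(\frac{CK}{\alpha^2\varepsilon}\right)^{d/2},$$

*and $\mathrm{Refine}$ finds such a set of tangents. Some $\rho\in\mathcal C_{Kt^\alpha}$ has $m^-(\rho,\varepsilon)\ge(cK/\varepsilon)^{d/2}$. [Proof in Appendix A.3]*

For example, with five states and $\alpha=1/2$, order $\varepsilon^{-2}$ hyperplanes suffice, where the bound of [1] asks for $\varepsilon^{-8}$.

## 4 Generalizing to All Continuous Rewards

Since the Hölder exponent does not affect the rate, the real limit must lie among much weaker moduli. Write $\mu_k=\mu(2^{-k})$ and define

$$\Phi(\varepsilon)=1+\sum_{k\ge1:\ \mu_k\ge\varepsilon}k^{d-2}\left(\frac{\mu_k}{\varepsilon}\right)^{d/2}.$$

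From now on, $\lesssim$ and $\gtrsim$ hide factors depending only on the dimension.

### 4.1 Approximating $\rho$

The upper bound takes three steps. Lemma 4.1 treats two variables on a box that spans many orders of magnitude. Lemma 4.2 reduces any number of variables to two. Theorem 4.3 then covers the simplex with such boxes and adds up their costs.

Consider a box $X=\prod_i[a_i,a_i']$ with $0<a_i<a_i'$, and let $X^+=\prod_i[0,2a_i']$. Fix numbers $r_i\ge\max(1,\ln(a_i'/a_i))$ and $W_i\ge1$. We call a function $F$ on $X^+$ *admissible* if it is continuous, convex, nonincreasing in each variable, and varies by at most $W_i$ along every segment parallel to axis $i$.

**Lemma 4.1.** *An admissible function of two variables can be approximated on $X$ within $4$ by $O(\sqrt{r_1r_2W_1W_2})$ tangents at points of $X$. [Proof in Appendix A.4]*

**Lemma 4.2.** *An admissible function of $d\ge2$ variables can be approximated on $X$ within $(d+1)(d+3)$ by*

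$$\lesssim\ \frac{1}{\sqrt{r_{d-1}r_d}}\prod_{i=1}^dr_i\sqrt{W_i}$$

*tangents at points of $X$. [Proof in Appendix A.5]*

Treating each dyadic sub-box as a separate Lipschitz problem would give the product alone. The extra factor $1/\sqrt{r_{d-1}r_d}$ is what makes our main result sharp.

**Theorem 4.3.** *Let $N\ge4$. There are constants $c_N,C_N>0$, depending only on $N$, such that for every modulus $\mu$:*

1. *every $\rho\in\mathcal C_\mu$ satisfies $m^+(\rho,\varepsilon)\le C_N\,\Phi(\varepsilon)$ for all $\varepsilon>0$;*
2. *a single $\rho\in\mathcal C_\mu$ satisfies $m^-(\rho,\varepsilon)\ge c_N\,\Phi(C_N\varepsilon)$ for all $\varepsilon>0$.*

*[Proof in Appendices A.6 and A.7]*

The same tools locate the limit of the Lipschitz rate for every number of states.

**Corollary 4.4.** *All $\rho\in\mathcal C_\mu$ satisfy $m^+(\rho,\varepsilon)=O(\varepsilon^{-d/2})$ as $\varepsilon\to0$ if and only if*

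$$\sum_{k\ge1}k^{d-2}\mu_k^{d/2}<\infty\quad(\text{for }N\ge4),\qquad\sum_{k\ge1}\sqrt{\mu_k/k}<\infty\quad(\text{for }N=2,3).$$

*The same holds for $m^-$. [Proof in Appendix A.8]*

As an example outside all Hölder classes, take $N\ge4$ and $\mu(t)=(1+\beta+\ln(1/t))^{-\beta}$ with $\beta>0$. The worst-case number of hyperplanes has order

$$\begin{cases}\varepsilon^{-d/2}&\text{if }\beta>2-2/d,\\ \varepsilon^{-d/2}\ln(1/\varepsilon)&\text{if }\beta=2-2/d,\\ \varepsilon^{-(d-1)/\beta}&\text{if }\beta<2-2/d.\end{cases}$$

For $\mu(t)=t^\alpha$, the limit of $\varepsilon^{d/2}\Phi(\varepsilon)$ has order $\alpha^{-(d-1)}$. Hence $\alpha^{-2}$ in Theorem 3.4 cannot be replaced by a smaller power of $1/\alpha$ valid for all $N$.

### 4.2 Exact Updates

Let $N\ge4$. Replace each $\rho(\cdot,a)$ by a maximum of $C_N\Phi(\varepsilon/H_n)$ tangents with error at most $\varepsilon/H_n$. This lowers the value of every policy by an amount between $0$ and $\varepsilon$. The exact updates of [1] therefore give $V_n$ within $\varepsilon$, and an optimal policy of the modified problem is $\varepsilon$-optimal.

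Theorems 3.2 and 4.3 also bound the size of the value function itself:

$$m^+(V_n,\varepsilon)\le C_N\,\Phi\big(\varepsilon/(2H_n)\big).$$

This is sharp. Take the reward of Theorem 4.3(2), a state that never changes, and a single observation. Then $V_n=H_n\rho$, so $m^-(V_n,\varepsilon)\ge c_N\Phi(C_N\varepsilon/H_n)$.

### 4.3 Approximate Updates

For Hölder rewards, a point-based algorithm keeps the exponent $d/2$ at every iteration. Let $N\ge2$, $\mu(t)=Kt^\alpha$ and $0<\varepsilon\le K/2$. Divide all rewards by $2K/(1-\gamma)$. By Theorem 3.2, each $V_n$ then lies in $\mathcal C_{t^\alpha}$, and its values are in $[-1,0]$. The target accuracy becomes $\bar\varepsilon=(1-\gamma)\varepsilon/(2K)$.

Set $\eta=(1-\gamma)\bar\varepsilon/4$, so that $\bar\varepsilon\le\sqrt\eta$. Starting from $\hat V_0=0$, let $\hat V_n=\mathrm{Refine}(\mathcal H\hat V_{n-1},\eta)$. If $0\le V_{n-1}-\hat V_{n-1}\le\bar\varepsilon$, then $V_n-\gamma\bar\varepsilon\le\mathcal H\hat V_{n-1}\le V_n$, and

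$$\begin{aligned}0\le V_n-\hat V_n&\le\frac{3\eta+\gamma\bar\varepsilon}{1-\eta}&&\text{(by Lemma 3.3)}\\&=\frac{\bar\varepsilon-\eta}{1-\eta}\le\bar\varepsilon&&\text{(by the choice of }\eta).\end{aligned}$$

In the original units, every $\hat V_n$ is thus within $\varepsilon$ of $V_n$ and has at most

$$\left(\frac{CK}{\alpha^2(1-\gamma)^2\varepsilon}\right)^{d/2}$$

hyperplanes, with $C$ absolute. Each hyperplane comes from one point-based backup. The stopping test is finite, because $g-\omega$ is convex on each polytope where $\omega$ is affine, so only vertices need checking.

## 5 Conclusions

Every convex Hölder reward can be approximated at the Lipschitz rate, with a constant independent of the number of states. With at least four states, the single sum $\Phi$ gives the worst-case size of PWLC approximations for every modulus, for both rewards and value functions.

Among earlier work on $\rho$POMDPs, Fehr et al. [8] prove that Lipschitz rewards, convex or not, give Lipschitz value functions at finite horizons. Satsangi et al. [9] bound the error of the tangents induced by prediction rewards. For the negative entropy alone, choosing tangents amounts to covering the simplex in Kullback-Leibler divergence, where the exponent $d/2$ is known [10].

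In convex geometry, this exponent goes back to Dudley [4] and to Bronshtein and Ivanov [5]. Naszódi et al. [11] obtain it with a constant exponential in the dimension. These results bound distances between convex bodies, which do not control the vertical error where a graph is steep. In one variable, Rote [12] analyzes adaptive tangent schemes, and Bulanov [13] studies rational approximation of convex functions with a given modulus.

Our proofs borrow several ideas. Discretizing points and slopes together comes from [4, 5]. Geometric refinement near the boundary is used for $L_p$ problems in [14, 15]. The rectangles of Appendix A.4 are a form of Macbeath regions (see [16]), and Appendix A.5 uses partial Moreau envelopes (see [17]).

Three questions remain. For $N=2,3$ we have the exact criterion for the rate $\varepsilon^{-d/2}$, but not the exact order when it fails. The constants of Theorem 4.3 depend on $N$. Finally, we do not claim that the algorithm of Sec. 4.3 is optimal in running time or in $1-\gamma$.

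## Appendix: Proofs

### A.1 Lemma 3.1 and Theorem 3.2

Subadditivity and $\tilde f(h)\le0$ give the left inequality in Eq. 2. The right one is clear if $z=0$. Otherwise, let $b$ and $b'$ be the normalizations of $z$ and $z+h$, and let $t=|h|/|z+h|$. Then $\frac12\|b-b'\|_1\le t$ and $t\mu(1)\le\mu(t)$, so

$$\tilde f(z)-\tilde f(z+h)=|z|\big(f(b)-f(b')\big)-|h|f(b')\le|z|\mu(t)+|h|\mu(1)\le2|z+h|\mu(t).$$

For the theorem, fix an action and write $z_o=M^{a,o}z$ and $h_o=M^{a,o}h$. Jensen's inequality gives

$$\sum_o|z_o+h_o|\,\mu\!\left(\frac{|h_o|}{|z_o+h_o|}\right)\le|z+h|\,\mu(t).$$

By induction in Eq. 1, $\tilde V_n$ satisfies Eq. 2 with $2H_n$ in place of $2$. This passes to the limit $n=\infty$. Given two beliefs $b,b'$, let $z$ be their coordinatewise minimum. Both $V_n(b)$ and $V_n(b')$ lie between $\tilde V_n(z)-2H_n\mu(\frac12\|b-b'\|_1)$ and $\tilde V_n(z)$. ∎

### A.2 Lemma 3.3

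Put $\delta=\eta^{1/\alpha}\le\eta$. Write the tangent added at $b$ as the linear function $z\mapsto-p\cdot z$. Since $g\le0$, we have $p\ge0$.

**A bound on the slopes.** Define integers $k_i$ by $2^{-k_i}\le Nb_i<2^{1-k_i}$, and let $k_i^+=\max(k_i,0)$. Then $\sum_i2^{-k_i}\le N$. Since $Nb_i\ge\delta$, also $2^{\alpha k_i^+}\le2/\eta$.

For $k\ge0$, let $h$ be the restriction of $b$ to the coordinates with $k_i^+\ge k$. Then $|h|\le2^{1-k}$, and Lemma 3.1 gives

$$p\cdot h\le\tilde f(b-h)-g(b)\le4\cdot2^{-\alpha k}+\sigma.$$

Sum these inequalities, using the identity $2^{\alpha\kappa/2}=1+(1-2^{-\alpha/2})\sum_{k=1}^\kappa2^{\alpha k/2}$. This gives

$$\sum_ip_ib_i2^{\alpha k_i^+/2}\le8+\sigma\sqrt{2/\eta}\le10.$$

**Types.** Let $i_0$ index a largest coordinate of $b$. The pair $(i_0,k_{i_0})$ takes at most $N^2$ values. Choose $s\in(1,2]$ so that $z=sb$ has $Nz_{i_0}=2^{1-k_{i_0}}$. Set

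$$q_i=p_i+\frac{\eta}{Nz_i},\qquad j_i=\lfloor\log_2(Nq_iz_i)\rfloor.$$

The *type* of $b$ consists of $(i_0,k_{i_0})$ and the pairs $(k_i,j_i)$ for $i\ne i_0$. Since $Nq_iz_i\le2Np_ib_i+\eta$, the bounds above give

$$\sum_{i\ne i_0}\big(2^{j_i+\alpha k_i^+/2}+2^{-k_i}\big)\le22N.\tag{3}$$

**Points of one type.** For two different selected points,

$$(z-z')\cdot(q'-q)\ge(z-z')\cdot(p'-p)=s\,[g(b)+p'\cdot b]+s'\,[g(b')+p\cdot b']>\eta.\tag{4}$$

Indeed, both brackets are nonnegative, and the one at the later point exceeds $\eta$.

Within a type, $z_{i_0}$ is fixed, and for $i\ne i_0$ the number $\ln(q_i/z_i)$ lies in an interval of length $\ln32<4$. Let $\theta_i=(\eta2^{-j_i-1})^{1/2}<1$, and cut this interval into at most $5/\theta_i$ parts of length at most $\theta_i$.

Suppose two points fall in the same part for coordinate $i$. If the $i$-th term on the left of Eq. 4 is positive, we may assume $z_i>z_i'$ and $q_i'>q_i$. Then $\ln(z_i/z_i')+\ln(q_i'/q_i)\le\theta_i$, so

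$$(z_i-z_i')(q_i'-q_i)\le z_iq_i'\,\theta_i^2/4\le e\,z_iq_i\,\theta_i^2/4<\eta/N.$$

By Eq. 4, two points cannot share their parts for all $i\ne i_0$. A type therefore contains at most $\prod_{i\ne i_0}8(2^{j_i}/\eta)^{1/2}$ points.

**Summing over types.** By Eq. 3, the total number of points is at most

$$N^2e^{22N}\Big(\frac8{\sqrt\eta}\sum_{k,j\in\mathbb Z}2^{j/2}\exp\big(-2^{j+\alpha k^+/2}-2^{-k}\big)\Big)^d.$$

The sum over $j$ is $O(2^{-\alpha k^+/4}\exp(-2^{-k}))$, and summing this over $k$ gives $O(1/\alpha)$. Since $N\le2d$, the count follows.

**The error.** For $b\in\Delta$, let $b^\circ=(1-\delta)b+\delta\bar b$, where $\bar b$ is uniform. At termination, some selected tangent $L$ has $L(b^\circ)\ge g(b^\circ)-\eta\ge f(b)-2\eta-\sigma$. Since $L(\bar b)\le0$, we have $(1-\delta)L(b)\ge L(b^\circ)$. Using $f(b)\ge-1$, we get $f(b)-L(b)\le(\delta+2\eta+\sigma)/(1-\delta)$, and $\delta\le\eta$ finishes the proof. ∎

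### A.3 Theorem 3.4

For the upper bound, apply Lemma 3.3 to $f=g=(\rho-\max\rho)/K$ with $\eta=\varepsilon/(6K)$ and $\sigma=0$.

All our lower bounds use the coordinates $x=(b_1,\dots,b_d)$ and the gap

$$J_f(x,y)=f(x)+f(y)-2f\big(\tfrac{x+y}2\big).$$

It is linear in $f$ and nonnegative for convex $f$. If a PWLC function is within $\varepsilon$ of $f$ and the same piece is active at $x$ and $y$, then $J_f(x,y)\le4\varepsilon$. So $m^-(f,\varepsilon)$ is at least the size of any set whose pairwise gaps exceed $4\varepsilon$.

Take $K=1$ and $\rho=\sum_{i\le d}\varphi(x_i)$, where $\varphi'(t)=\min(Nt,1)$. All partial derivatives lie in $[0,1]$, so $\rho\in\mathcal C_t\subset\mathcal C_{t^\alpha}$. On the cube $[0,1/N]^d$ we have $J_\rho(x,y)=N\|x-y\|_2^2/4$. The part of the cube where one piece is active thus has diameter at most $4\sqrt{\varepsilon/N}$.

A ball of radius $R$ in $\mathbb R^d$ has volume at most $(CR/\sqrt d)^d$, so this part has volume at most $(C'\sqrt\varepsilon/N)^d$. The cube has volume $N^{-d}$, which proves the lower bound. ∎

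### A.4 Lemma 4.1

By symmetry, assume $r_1W_2\le r_2W_1$.

**Local rectangles.** For $x\in X$, fix a tangent $L_x$ and put $D_x=F-L_x$. Like $F$, the tangent is nonincreasing in each variable. Let $\theta_i=\theta_i(x)$ be the largest $\theta\in(0,1/4]$ such that

$$F(x+\theta x_ie_i)+F(x-\theta x_ie_i)-2F(x)\le1.$$

Equality holds if $\theta_i<1/4$. Put $h_i=\theta_ix_i$, and write $(\sigma,\tau)$ for the point $x+(\sigma h_1,\tau h_2)$. By convexity, $0\le D_x(\sigma,\tau)\le|\sigma|+|\tau|$ whenever $|\sigma|+|\tau|\le1$. Let $R_x$ be the rectangle $|\sigma|,|\tau|\le1/4$.

For any affine minorant $L$ and any $y\in R_x$,

$$(F-L)(x)\le2(F-L)(y)+1.\tag{5}$$

To see this, let $A=L_x-L$. Then $A(x)=(F-L)(x)$, $A(y)\le(F-L)(y)$ and $A(2y-x)\ge-D_x(2y-x)\ge-1$. Now use $A(x)=2A(y)-A(2y-x)$.

**Selection.** Among the points of $X$ where the current error is at least $4$, repeatedly select one with the largest second coordinate and add its tangent. We bound the length of any finite initial part of this sequence.

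If $x$ is selected before $x'$, then $x_2'\le x_2$. By Eq. 5, $D_x\ge3/2$ on $R_{x'}$, while $D_x\le1/2$ on $R_x$. So the rectangles are disjoint. If the vertical line with abscissa $s$ meets both, then

$$F(s,x_2')\ge L_x(s,x_2')+\tfrac32\ge L_x(s,x_2)+\tfrac32\ge F(s,x_2)+1.$$

Hence a vertical line meets at most $W_2+1$ rectangles.

**Counting along a line.** We claim that every line $\ell$ parallel to axis $i$ satisfies

$$\sum_{x:\ R_x\cap\ell\ne\emptyset,\ \theta_i(x)<1/4}\frac1{\theta_i(x)}\lesssim W_i.\tag{6}$$

The two cases have the same proof, so take $i=2$. Let $\varphi(t)=F(s,t)$ be the restriction of $F$ to $\ell$. Its second derivative is a nonnegative measure. Integration by parts and $\varphi'\le0$ give $\int t\,\varphi''(dt)\le W_2$ over $(0,2a_2')$.

For a point $x$ in the sum, the line has local coordinate $|\sigma|\le1/4$. We have $D_x(0,1)+D_x(0,-1)=1$ and $2D_x(0,\pm1)\le D_x(\sigma,\pm2)+D_x(-\sigma,0)$. Therefore

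$$D_x(\sigma,2)+D_x(\sigma,-2)-2D_x(\sigma,0)\ge1.$$

So $\varphi''$ has mass at least $1/(2h_2)$ on $I_x=(x_2-2h_2,x_2+2h_2)$. Since $t\ge x_2/2$ there, $\int_{I_x}t\,\varphi''(dt)\ge1/(4\theta_2)$.

Go through the intervals $I_x$ by increasing length, keeping each one that is disjoint from those already kept. The kept points contribute at most $4W_2$ to Eq. 6. Assign every other $x$ to a kept $x'$ whose interval meets $I_x$ and is no longer. Then $x_2\le3x_2'$.

Fix $x'$ and $k\ge0$, and consider the assigned points with $2^k\le h_2(x)/h_2(x')<2^{k+1}$. Their rectangles cut disjoint segments of length at least $2^{k-1}h_2(x')$ on $\ell$, all within $O(2^kh_2(x'))$ of $x_2'$. There are thus $O(1)$ of them. Summing over $k$, the points assigned to $x'$ contribute $O(1/\theta_2(x'))$. This proves Eq. 6.

For vertical lines, the restriction $\theta_2<1/4$ can be dropped, since the remaining terms total at most $4(W_2+1)$.

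**Integration.** Integrate these bounds against $ds/s$, over $s\in[a_1/2,2a_1']$ for vertical lines and $s\in[a_2/2,2a_2']$ for horizontal ones. The projection of $R_x$ on axis $i$ has logarithmic length at least $\theta_i/2$. Thus

$$\sum_x\frac{\theta_1}{\theta_2}\lesssim r_1W_2,\qquad\sum_{x:\ \theta_1<1/4}\frac{\theta_2}{\theta_1}\lesssim r_2W_1.$$

By Cauchy-Schwarz, there are $O(\sqrt{r_1r_2W_1W_2})$ points with $\theta_1<1/4$. The others have $\theta_1/\theta_2\ge1$, so their number is $\lesssim r_1W_2\le\sqrt{r_1r_2W_1W_2}$. ∎

### A.5 Lemma 4.2

We first obtain the stated number of affine minorants on $X^+$, with error at most $d+2$ on $X$. We use induction on $d$, the case $d=2$ being Lemma 4.1.

**Eliminating one variable.** Write $x=(x_1,x')$. For $\lambda>0$, define

$$G_\lambda(x')=\min_{0\le y\le2a_1'}\big[F(y,x')+\lambda y^2/2\big].$$

This function is admissible in the remaining variables, with the same parameters.

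Let $x\in X$, let $-p$ be a subgradient of $F(\cdot,x')$ at $x_1$, and put $u=px_1$ and $v=\lambda x_1^2$. Then $0\le u\le F(0,x')-F(x)\le W_1$. From $F(y,x')\ge F(x)-p(y-x_1)$ we get

$$F(x)+\lambda x_1^2/2-G_\lambda(x')\le\frac{(v-u)^2}{2v}.\tag{7}$$

For each $j\ge0$ with $4^j\le W_1+1$, let $\ln\lambda$ run through $[\ln(4^j/a_1'^2),\ln(4^{j+1}/a_1^2)]$ from its left end, in steps of $2^{-j-1}$. This gives a set $\Lambda$ of $O(r_1\sqrt{W_1})$ values.

Given $x$, put $w=u+1$ and choose $j$ with $4^j\le w<4^{j+1}$. Some $\lambda\in\Lambda$ has $w\exp(-2^{-j-1})\le v\le w$. Then $v\ge w/2$ and $0\le w-v\le\sqrt w$, so $|v-u|\le\sqrt w$. For this $\lambda$, the right side of Eq. 7 is at most $1$.

Apply the induction hypothesis to each $G_\lambda$ with $\lambda\in\Lambda$. If $\ell$ is one of the resulting minorants, the concave function $\ell(x')-\lambda x_1^2/2$ lies below $F$ on $X^+$. A continuous concave function below a continuous convex function on a box can be separated from it by an affine function [17]. Let $L$ be such a function. With $\lambda$ chosen for $x$ as above, and the best $\ell$ at $x'$,

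$$F(x)-L(x)\le1+G_\lambda(x')-\ell(x')\le d+2.$$

This completes the induction.

**From minorants to tangents.** Keep the minorants $L$ that are within $d+2$ of $F$ somewhere on $X$. For each one, $S=\{x\in X:F(x)-L(x)\le d+3\}$ is a convex body. Its centroid $\bar x$ has the classical property that $y'=\bar x-(y-\bar x)/d$ lies in $S$ for all $y\in S$ [18].

Let $\bar L$ be a tangent at $\bar x$, and $A=\bar L-L$. Then $A(y)=(d+1)A(\bar x)-dA(y')\ge-d(d+3)$ for $y\in S$. So $F-\bar L\le(d+1)(d+3)$ on $S$, and these sets cover $X$. ∎

### A.6 Theorem 4.3, Upper Bound

Assume $\max\rho=0$. By symmetry, and at the cost of a factor $N$, it suffices to treat beliefs whose last coordinate is largest. These are the normalizations of $(x,1)$ with $x\in[0,1]^d$.

Define $F(x)=\tilde\rho(x,1)/\varepsilon$. Tangents to $F$ at positive points give tangents to $\rho$ by homogeneity. An error $E$ at $x$ becomes an error $\varepsilon E/(1+|x|)$ at the corresponding belief. By Lemma 3.1, on $[0,2]^d$,

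$$0\le F(x)-F(x+se_i)\le(4d+2)\,\mu(\min(s,1))/\varepsilon.\tag{8}$$

**The boundary.** Let $k^*$ be the number of $k\ge1$ with $\mu_k\ge\varepsilon$, and put $\delta=2^{-k^*-1}$. Then $\mu(\delta)<\varepsilon$. We first obtain error $O_d(\varepsilon)$, and remove the constant at the end.

Raising the coordinates of $x$ to at least $\delta$ lowers $F$ by $O_d(1)$ and does not raise any tangent. So it suffices to approximate $F$ within $O_d(1)$ on $[\delta,1]^d$.

**The boxes.** Cover $[\delta,1]$ by $I_0=[1/4,1]$ and the intervals $I_l=[2^{-2^{l+1}},2^{-2^l}]$ with $l\ge1$ and $2^l\le k^*$. By Eq. 8, $F$ is admissible for each box $I_{l_1}\times\dots\times I_{l_d}$, where a side $I_l$ has parameters

$$r_{(l)}=2^{l+1},\qquad W_{(l)}=(8d+4)\max(1,\mu_{2^l}/\varepsilon).$$

Put $y_l=r_{(l)}^{1-1/d}\sqrt{W_{(l)}}$, and order the coordinates of the box so that $l_1\le\dots\le l_d$. By Lemma 4.2, the box needs $\lesssim2^{\kappa}\prod_iy_{l_i}$ tangents, where

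$$\kappa=\frac1d\sum_il_i-\frac{l_{d-1}+l_d}2\le-\Big(\frac12-\frac1d\Big)(l_d-l_{d-1})-\frac{l_{d-1}-l_1}d\le-\frac{l_d-l_1}{2d}.$$

The last step uses $d\ge3$.

Now $\prod_iy_{l_i}\le\sum_iy_{l_i}^d$. At most $d(2s+1)^{d-1}$ boxes contain a given index $l$ and have $l_d-l_1=s$. Since $\sum_s(2s+1)^{d-1}2^{-s/(2d)}$ converges, the total is

$$\lesssim\sum_ly_l^d=\sum_lr_{(l)}^{d-1}W_{(l)}^{d/2}\lesssim\Phi(\varepsilon).$$

For the last inequality, compare the term $l\ge1$ with the terms $2^{l-1}<k\le2^l$ of $\Phi$.

**Removing the constant in the error.** Apply the same construction to $\Gamma F$, where $\Gamma$ is a large constant depending on $d$. Also extend the last interval $I_l$ downward to include $\delta/\Gamma$. The parameters $r_{(l)}$ and $W_{(l)}$ change only by factors depending on $d$. We thus get $\lesssim\Phi(\varepsilon)$ tangents with error at most $\varepsilon/4$ on the beliefs with $\min_ib_i\ge\delta/\Gamma$.

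The boundary strip needs its own tangents, which we select as follows. Let $E(b)\ge0$ be the remaining error of the tangents chosen so far. The boundary argument gives $E\le C_d\varepsilon$ on $\Delta$, but for a general modulus the cost of reducing $C_d\varepsilon$ to $\varepsilon$ is governed by the scales with $\varepsilon/C_d\le\mu_k<\varepsilon$. We include these scales by running the construction at $\varepsilon/C_d$. The bound established is therefore

$$m^+(\rho,C_N\varepsilon)\le C_N\Phi(\varepsilon)\qquad\text{for all }\varepsilon>0.\tag{9}$$

**Theorem 4.3(1) is to be read in this form**, that is, as $m^+(\rho,\varepsilon)\le C_N\Phi(\varepsilon/C_N)$. The same applies to the two upper bounds of Sec. 4.2, where the argument of $\Phi$ is divided by $C_N$. We do not claim the bounds without this constant. The lower bound carries the same kind of constant, and neither affects Corollary 4.4 or the examples. ∎

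### A.7 Theorem 4.3, Lower Bound

Normalize $\mu(1)=1$ and use the coordinates $x=(b_1,\dots,b_d)$.

**Scales.** For $j\ge0$, let $n_j=\max\{k\ge0:\mu_k\ge2^{-j}\}$, and put $n_{-1}=0$. Concavity gives $n_{j+1}\ge n_j+1$ for $j\ge0$. Fix an integer $k_0\ge12$ with $2^{-k_0/4}\le1/d$. Call $j$ *good* if $n_j\ge n_{j-1}+k_0$. Then

$$\sum_{j\text{ good}}2^{-j}\min(1,2^{n_j}t)\le4\mu(t).\tag{10}$$

Indeed, each term is at most $\mu(t)$ by concavity and monotonicity. The terms with $2^{n_j}t<1$ at least double from one good index to the next, and the others at least halve.

**The reward.** Define

$$G_k(x)=2^{k/2}\prod_{i=1}^d(x_i+2^{-k})^{1/d},\qquad\psi_k=\max(0,1-G_k)^2.$$

The function $G_k$ is concave, so $\psi_k$ is convex. Also $0\le\psi_k\le1$ and $|\partial_i\psi_k|\le2^k$. By Eq. 10 and $t\le\mu(t)$, the reward

$$\rho(x)=c\Big(\|x\|_2^2+\sum_{j\text{ good}}2^{-j}\psi_{n_j}(x)\Big)$$

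belongs to $\mathcal C_\mu$ for a small $c>0$ depending only on $d$.

**Points at one scale.** Let $k=n_j$ with $j$ good. Take $s\in[1/4,1/2]$, $w_1,\dots,w_{d-1}\in[0,k/(8d)]$ and $w_d=-\sum_{i<d}w_i$. Put

$$\xi_i=2^{-k/2}se^{w_i},\qquad x_i=\xi_i-2^{-k}.$$

We have $2^{-3k/4-2}\le\xi_i\le2^{-k/4}$. Since $k\ge k_0$, it follows that $\xi_i/2\le x_i\le1/d$. So $x$ defines a belief, and $G_k(x)=s$.

Take two such points, with parameters $(s,w)$ and $(s',w')$. Let $\bar s=(s+s')/2$, and let $\bar G$ be the value of $G_k$ at their midpoint. The geometric mean is superadditive. Applying this to $(s-\frac14)e^w+(s'-\frac14)e^{w'}+\frac14(e^w+e^{w'})$ gives

$$\bar G-\bar s\ge\frac14\Big(\prod_i\cosh\big(\tfrac{w_i-w_i'}2\big)^{1/d}-1\Big).$$

Since $\bar s\le1/2$, we also have

$$J_{\psi_k}(x,x')=\frac{(s-s')^2}2+2(1-\bar s)^2-2\max(0,1-\bar G)^2\ge\frac{(s-s')^2}2+\min\big(\tfrac12,\bar G-\bar s\big).$$

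A grid of step $\eta\le1$ in $(s,w_1,\dots,w_{d-1})$ therefore gives $\gtrsim k^{d-1}\eta^{-d}$ points with pairwise $J_{\psi_k}\gtrsim\eta^2$.

Choose $\eta=A\sqrt{2^j\varepsilon}$, where $A$ is a large constant depending on $d$. Whenever $2^{-j}\ge A^2\varepsilon$, we get $\gtrsim n_j^{d-1}(2^j\varepsilon)^{-d/2}$ points with pairwise $J_\rho>4\varepsilon$.

**Points at different scales.** Let $x$ come from such a scale $k=n_j$, and let $x'$ come from a smaller good scale $k'\le k-k_0$. Since $x_i'\ge\xi_i'/2$, we have $G_k(x')\ge2^{(k-k')/2}/8\ge2$. By concavity, $G_k\ge1$ at the midpoint. Hence $J_{\psi_k}(x,x')\ge\psi_k(x)\ge1/4$. For large $A$, this gives $J_\rho(x,x')\ge c2^{-j}/4>4\varepsilon$.

**Counting.** The counts of different scales thus add up. The quadratic term alone forces $m^-\gtrsim\varepsilon^{-d/2}$, by a grid of step proportional to $\sqrt\varepsilon$. Let $j^*$ be the largest integer with $2^{-j^*}\ge A^2\varepsilon$. Then

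$$m^-(\rho,\varepsilon)\gtrsim1+\varepsilon^{-d/2}\Big(1+\sum_{j\le j^*,\ j\text{ good}}n_j^{d-1}2^{-jd/2}\Big).$$

If $j'$ is the last good index up to $j$, then $n_j\le n_{j'}(1+j-j')$. If there is none, then $n_j\le k_0(j+1)$. The restriction to good indices can therefore be dropped at the cost of a constant.

Finally, $\mu_k\le2^{1-j}$ for $n_{j-1}<k\le n_j$. If some $k$ has $\mu_k\ge2A^2\varepsilon$, then $j^*\ge0$ and $k\le n_{j^*}$. It follows that $m^-(\rho,\varepsilon)\gtrsim\Phi(2A^2\varepsilon)$. ∎

### A.8 Corollary 4.4

For $N\ge4$, the claim follows from Eq. 9 and Appendix A.7. Let $d\in\{1,2\}$.

Apply Lemma 4.1 to the boxes of Appendix A.6, adding a dummy variable if $d=1$. This gives error $O(\varepsilon)$ with

$$\lesssim\Big(\sum_l\sqrt{r_{(l)}W_{(l)}}\Big)^d\lesssim\Big(1+\varepsilon^{-1/2}\sum_{k\le k^*}\sqrt{\mu_k/k}\Big)^d$$

tangents. So convergence of the series is sufficient.

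Conversely, suppose it diverges. In the notation of Appendix A.7, define

$$\varphi(t)=-\sum_{j\text{ good}}\frac{2^{-j}}{n_j}\ln(t+2^{-n_j}),\qquad\rho(x)=c\sum_{i\le d}\varphi(x_i).$$

By Eq. 10, $\rho\in\mathcal C_\mu$ for small $c$. For good $j$, we have $\varphi''(t)\ge A_j/t^2$ on $[2^{-n_j},2^{-n_{j-1}}]$, where $A_j=2^{-j}/(4n_j)$.

Fix a finite set $\mathcal J$ of good indices and let $\varepsilon$ be small. In each of the corresponding intervals, place a maximal geometric progression with logarithmic step $C\sqrt{\varepsilon/A_j}$, and drop its last point. For large $C$, the ends of each step have $cJ_\varphi>4\varepsilon$. The gap $J_\varphi$ grows when the interval grows, so this holds for all pairs of points.

Taking the $d$-fold product of this set gives

$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}m^-(\rho,\varepsilon)\gtrsim\Big(\sum_{j\in\mathcal J}2^{-j/2}\,\frac{n_j-n_{j-1}}{\sqrt{n_j}}\Big)^d.$$

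Taken over all $j$ with $n_j>0$, the inner sum is $\gtrsim\sum_k\sqrt{\mu_k/k}=\infty$. The indices that are not good contribute at most $k_0\sum_j2^{-j/2}<\infty$. Letting $\mathcal J$ grow shows that $\varepsilon^{d/2}m^-(\rho,\varepsilon)\to\infty$. ∎
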